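\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\mad}{mad}

\title{A dichotomy for inference on conditional distributions with infinite dimensional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which features of a conditional distribution admit inference when the response is multivariate and the covariate lies in a metric space. Under mild regularity conditions, the answer depends only on whether the feature \emph{pools}, that is, whether its level sets are convex. If it pools, its constancy over the covariate has a consistent test with guaranteed finite sample level, and its common value can be estimated at a polynomial rate without any smoothness. If it does not, no test is both asymptotically valid and consistent over continuous models, and with an infinite dimensional covariate no estimate converges polynomially, even over H\"older models. For a Gaussian covariate with eigenvalues $\lambda_j$, the error is then at least of order $\lambda_{\lceil\log n\rceil}/\log n$. This is the exact rate for smooth features and polynomially decaying eigenvalues. Among all weakly continuous centers that are equivariant under shifts, orthogonal maps and changes of scale, only the spatial median falls on the favorable side. The halfspace and the projection medians fall on the other side, as do measures of spread. We also show that every consistent test of heteroscedasticity or of conditional skewness rejects some homoscedastic Gaussian regression model with probability tending to one along a subsequence.
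\end{abstract}

\section{Introduction}\label{sec:1}
A depth function ranks the points of $\R^p$ by their centrality for a given distribution, and thereby supplies a median, central regions, and measures of spread and skewness. Familiar examples are the halfspace depth \citep{tukey}, the spatial depth \citep{serfling} and the projection depth \citep{zuo}. \citet{cc} carried these notions over to regression with a covariate in a metric space. With continuity as their only smoothness assumption in the covariate, they proved the consistency of local estimates. They also proposed tests of heteroscedasticity and of conditional skewness, whose level and power they examined by simulation.

That work raises two questions. Continuity is enough for estimation, but is it enough for testing? Further, fully nonparametric estimates typically converge only logarithmically with functional covariates \citep{mas,meister}. Can one recover a polynomial rate by modeling the feature of interest alone, as median regression does for a real response? We study both questions through the simplest such model, in which the feature does not depend on the covariate. Lower bounds for this model apply to every regression model that contains it.

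In this article, we show that the two questions have the same answer: it is yes exactly when the feature has convex level sets. No differentiability of the feature is required, which matters for depth based features. We then show that the spatial median is the only weakly continuous equivariant center with this property. For instance, let the covariate be a Brownian motion. A constant conditional spatial median can be estimated with error of order $n^{-1/2}$. A constant conditional halfspace or projection median cannot be estimated with error of smaller order than $(\log n)^{-3}$.

Convexity of level sets is a classical necessary condition for a functional to minimize an expected loss \citep{osband,gneiting}. \citet{dfz} characterized the losses that give consistent M-estimates of a conditional functional, and \citet{noarov} linked convex level sets to multicalibration. Our results concern arbitrary tests and estimates. Real valued functionals with convex level sets were characterized by \citet{weber}, \citet{steinwart} and \citet{bellini}, and equivariant losses were studied by \citet{fz}. Our characterization of the spatial median belongs to this line of work.

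Tests for the constancy of a general conditional functional were developed by \citet{osom} under conditions on the accuracy of nuisance estimates. It is known that a rough mean can imitate variance, and lower bounds based on randomized regression functions appear in \citet{wang}, \citet{robins}, \citet{kotekal} and \citet{aronow}. These bounds treat specific moment functionals and finite dimensional covariates. Impossibility results for conditional independence were obtained by \citet{shah} and \citet{boeken}, the latter building on \citet{dembo}. To the best of our knowledge, neither of the two equivalences proved here was known.

Section~\ref{sec:2} introduces features and the conditions on them. Tests are studied in Section~\ref{sec:3} and rates in Section~\ref{sec:4}. The results are applied to centers in Section~\ref{sec:5}, and to spread and skewness in Section~\ref{sec:6}. Section~\ref{sec:7} contains concluding remarks. The theorems are proved in Section~\ref{sec:8} and the auxiliary results in Appendix~\ref{app}.

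\section{Conditional features and pooling}\label{sec:2}
Let $X$ take values in a complete separable metric space $(\cC,d)$, and suppose that its law $P_X$ has no atoms. Let $Y$ take values in $\R^p$. A \emph{model} is a map $x\mapsto\mu_x$ specifying the law of $Y$ given $X=x$. The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. In all our impossibility results, $P_X$ is fixed and may be known. We identify laws with their densities and write $|\cdot|$ for the Euclidean norm.

We work with a class of very regular laws. Impossibility results for this class carry over to every larger one. Fix any $b\ge p+1$, and put $\langle y\rangle=(1+|y|^2)^{1/2}$ and $w(y)=\langle y\rangle^{-b}$. Call $h\in C^\infty(\R^p)$ a \emph{symbol} if $\langle y\rangle^{b+|\nu|}\partial^\nu h(y)$ is bounded for every multi-index $\nu$. Define
\[
\|h\|_w=\sup_y\frac{|h(y)|}{w(y)},\qquad
\|h\|_E=\max_{|\nu|\le2}\sup_y\,\langle y\rangle^{b+|\nu|}|\partial^\nu h(y)|,
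\]
and let the Banach space $E\subset C^2(\R^p)$ be the completion of the symbols under $\|\cdot\|_E$. For a positive probability density $f\in E$, put $[f]=\max\{\|f\|_E,\sup w/f\}$, and let
\[
\cS_M=\{f:[f]\le M\},\qquad \cS=\bigcup_{M}\cS_M .
\]
Each $\cS_M$ is closed and convex in $E$. The class $\cS$ is convex, invariant under nonsingular affine maps, and open in the hyperplane $\{\int f=1\}$ of $E$. It is weakly dense in the set of all laws on $\R^p$, so a weakly continuous functional is determined by its values on $\cS$. Unless stated otherwise, models take values in $\cS$, and a \emph{continuous model} is one that is continuous for $\|\cdot\|_E$.

Let $\|P-Q\|_H$ be the supremum of $|P(B)-Q(B)|$ over halfspaces $B$. For limits having a density, convergence in $\|\cdot\|_H$ is equivalent to weak convergence \citep{rao}.

A \emph{feature} is a map $\theta$ from $\cS$ to a Euclidean space. We write $\theta(Y)$ for its value at the law of $Y$. It is a \emph{center} if $\theta(sOY+v)=sO\theta(Y)+v$ for all $s>0$, orthogonal $O$ and $v\in\R^p$. It is a \emph{spread} if it is positive and $\theta(sY+v)=s\theta(Y)$. We say that $\theta$ \emph{pools} if its level sets are convex:
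\[
\theta(P)=\theta(Q)=t\quad\Longrightarrow\quad\theta(\lambda P+(1-\lambda)Q)=t\quad\text{for }0<\lambda<1 .
\]
We use the following conditions, in which $0<\beta\le1$.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{a1} $\theta$ is weakly continuous.
\item\label{a2} Every level set of $\theta$ is connected and locally path connected in $E$.
\item\label{a3} For every $M$ there is $C$ such that $|\theta(f)-\theta(g)|\le C\|f-g\|_H^\beta$ for $f,g\in\cS_M$.
\item\label{a4} For every value $t$ of $\theta$, there is a map $c_t:\cS\to\theta^{-1}(t)$, continuous in $E$, with the following property. For every $M$ there is $C$ such that, for $f,g\in\cS_M$,
\begin{gather*}
\|c_tf-c_tg\|_w\le C\|f-g\|_w^\beta,\qquad \|c_tf-f\|_w\le C|\theta(f)-t|,\\
[c_tf]\le[f]+C|\theta(f)-t| .
\end{gather*}
\end{enumerate}
Condition \ref{a1} is qualitative robustness. Condition \ref{a4} says that a law can be standardized to have a prescribed value of the feature, for example by shifting or rescaling it.

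For a unit vector $u$, let $F(u,\cdot)$, $\med(u)$ and $\mad(u)$ be the distribution function, the median and the median absolute deviation of $u^tY$. The halfspace and the projection medians minimize over $y$, respectively,
\begin{equation}\label{eq:out}
\max_{|u|=1}F(u,u^ty)\qquad\text{and}\qquad\max_{|u|=1}\frac{u^ty-\med(u)}{\mad(u)} .
\end{equation}
The spatial median is the solution $t$ of $\EE[(Y-t)/|Y-t|]=0$.

\begin{proposition}\label{prop}
(a) A center or a spread satisfying \ref{a1} satisfies \ref{a2}. If it also satisfies \ref{a3}, then it satisfies \ref{a4}, provided in the case of a spread that it is bounded away from zero on each $\cS_M$.

(b) The spatial, the halfspace and the projection medians are unique on $\cS$, and they are centers satisfying \ref{a1}--\ref{a4}. One can take $\beta=1$ for the first and $\beta=1/2$ for the other two.
\end{proposition}

\section{Tests for the constancy of a conditional feature}\label{sec:3}
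Our hypotheses are
\[
H_0:\ \theta(\mu_X)\text{ is almost surely constant},\qquad H_A:\ H_0\text{ is false}.
\]
A test $\phi_n$ is a measurable function of the sample with values in $[0,1]$, which gives the probability of rejecting $H_0$.

\begin{theorem}\label{thm:test}
Suppose \ref{a1} and \ref{a2} hold, and let $0<\alpha<1$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\theta$ pools.
\item There are tests with $\EE\phi_n\le\alpha$ for all $n$ under every model in $H_0$, and with $\EE\phi_n\to1$ under every continuous model in $H_A$.
\item There are tests with $\limsup_n\EE\phi_n<1$ under every continuous model in $H_0$, and with $\EE\phi_n\to1$ under every continuous model in $H_A$.
\end{enumerate}
\end{theorem}

Statement (c) asks for no uniformity over models. So, if $\theta$ does not pool, a consistent test fails at one fixed null model, however it is calibrated.

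We now describe a test as in (b). It is defined on any convex class $\mathcal P$ of laws with densities on which $\theta$ is weakly continuous. If $\hat P$ is the empirical law of $k$ independent random vectors in $\R^p$ and $\bar P$ is the average of their laws, then
\begin{equation}\label{eq:vc}
\PP\big[\|\hat P-\bar P\|_H\ge(C_p+s)/\sqrt k\,\big]\le e^{-2s^2},\qquad s>0,
\end{equation}
with $C_p$ depending only on $p$. This standard bound combines symmetrization and the entropy bound for VC classes \citep[Sections 2.2, 2.3 and 2.6]{vdv} with the bounded differences inequality.

For $1\le i,k\le n$, let $\hat P_{i,k}$ be the empirical law of the responses at the $k$ sample covariates nearest to $X_i$, with ties broken by index. Put
\[
\epsilon_k=\frac{C_p+\{\tfrac12\log(n^2/\alpha)\}^{1/2}}{\sqrt k},\qquad
T_{i,k}=\{\theta(Q):Q\in\mathcal P,\ \|Q-\hat P_{i,k}\|_H<\epsilon_k\}.
\]
We reject $H_0$ if some $T_{i,k}$ is empty or two of these sets are at positive distance.

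\begin{theorem}\label{thm:knn}
(a) If $\theta$ pools on $\mathcal P$, this test has level at most $\alpha$ for every $n$ and every $\mathcal P$-valued model in $H_0$. Its power tends to one under every weakly continuous $\mathcal P$-valued model in $H_A$.

(b) Suppose instead that $\|\mu_x-\mu_z\|_H\le\omega(d(x,z))$ for a known nondecreasing $\omega$ with $\omega(0+)=0$. In the definition of $T_{i,k}$, add $\omega(r_{i,k})$ to $\epsilon_k$, where $r_{i,k}$ is the distance from $X_i$ to the farthest of its $k$ neighbors. Then both conclusions hold for such models, whether or not $\theta$ pools.
\end{theorem}

\section{Rates of convergence with infinite dimensional covariates}\label{sec:4}
By Theorem~\ref{thm:knn}(b), a smoothness assumption restores consistency. We now show that it does not restore polynomial rates.

Call $X$ \emph{infinite dimensional} if for every $q$ there is a Lipschitz map $\pi:\cC\to\R^q$ such that $\pi(X)$ has a bounded density. By a \emph{Gaussian covariate} we mean a Gaussian element of a separable Hilbert space with infinitely many positive covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\cH(M,\beta)$ be the set of models such that, for some $t$ and all $x,z$,
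\[
\mu_x\in\cS_M,\qquad\theta(\mu_x)=t,\qquad\|\mu_x-\mu_z\|_w\le d(x,z)^\beta .
\]
The task is to estimate $t$. With the infimum taken over all estimates, define
\[
\mathcal R_n(\delta)=\inf_{\hat t_n}\ \sup_{\cH(M,\beta)}\PP[\,|\hat t_n-t|>\delta\,].
\]

\begin{theorem}\label{thm:rate}
Suppose \ref{a1}, \ref{a3} and \ref{a4} hold.

(a) If $\theta$ pools, then for every $M$ there is an estimate with $\EE|\hat t_n-t|\le Cn^{-\beta/2}$ under every $\cS_M$-valued model with $\theta(\mu_x)\equiv t$. Neither the estimate nor $C$ depends on $P_X$.

(b) If $\theta$ does not pool, there are $M$ and $c>0$, depending only on $\theta$, $\beta$ and $w$, such that the following hold. For every infinite dimensional covariate and every $\epsilon>0$,
\[
\liminf_{n\to\infty}\mathcal R_n(n^{-\epsilon})\ge\frac12 .
\]
For every Gaussian covariate,
\[
\liminf_{n\to\infty}\mathcal R_n\Big(c\,\frac{\lambda_{\lceil\log n\rceil}}{\log n}\Big)\ge\frac12 .
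\]
\end{theorem}

The difficulty in (b) is that a failure of pooling involves two laws that may be far apart, whereas a H\"older model can only oscillate rapidly between nearby laws. Since $\theta$ need not be differentiable, there is no curvature to expand in. We proceed indirectly. An accurate estimate forces short averages of a curve in a level set to stay close to that set. We alternately average and standardize a closed curve until it shrinks to its mean, and conclude that the mean lies in the level set. The scheme resembles the diffusion and projection algorithm of \citet{mbo}.

The bound in (b) is attained by features with a second order expansion.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*),start=5]
\item\label{a5} For every $M$ there are $C$ and functions $\psi_f$, $f\in\cS_M$, with $\int\psi_ff=0$, $\int\psi_f^2w\le C$ and
\[
\Big|\theta(g)-\theta(f)-\int\psi_f\,g\Big|\le C\int\frac{(g-f)^2}{w}\qquad\text{for }f,g\in\cS_M .
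\]
\end{enumerate}

\begin{theorem}\label{thm:sharp}
Let $X$ be a Gaussian covariate with known law and $\lambda_j\asymp j^{-\kappa}$, $\kappa>1$. Suppose \ref{a1}, \ref{a3}, \ref{a4} and \ref{a5} hold with $\beta=1$. Then, for every $M$, some estimate satisfies
\[
\sup_{\cH(M,1)}\EE|\hat t_n-t|\le C(\log n)^{-1-\kappa}.
\]
Hence, for large $M$, the minimax absolute error is $O(n^{-1/2})$ if $\theta$ pools, and is of exact order $(\log n)^{-1-\kappa}$ otherwise.
\end{theorem}

For $p=1$, these conditions hold for the Hodges--Lehmann center, which is the median of $(Y+Y')/2$ with $Y'$ an independent copy of $Y$. They also hold for the median of $|Y-Y'|$. Neither feature pools (see Appendix~\ref{app}). For a Brownian covariate in $L_2[0,1]$, both therefore have the exact rate $(\log n)^{-3}$, while the ordinary median is estimable at rate $n^{-1/2}$.

\section{Measures of the center and the spatial median}\label{sec:5}
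We now identify the centers on the favorable side of the dichotomy.

\begin{theorem}\label{thm:center}
A center satisfying \ref{a1} pools if and only if it is the spatial median. If $p\ge2$, no affine equivariant center satisfying \ref{a1} pools.
\end{theorem}

It is not assumed here that the center is defined by a loss or an estimating equation. Combining this theorem with Proposition~\ref{prop} and Theorems~\ref{thm:test} and \ref{thm:rate} gives the following.

\begin{corollary}\label{cor}
Let $\theta$ be a center satisfying \ref{a1}.

(a) Its constancy has an asymptotically valid and consistent test over continuous models if and only if $\theta$ is the spatial median.

(b) Suppose also that \ref{a3} holds and $X$ is infinite dimensional. Its common value can be estimated at a polynomial rate over $\cH(M,\beta)$ for every $M$ if and only if $\theta$ is the spatial median. In that case the rate $n^{-1/2}$ is attained.

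For $p\ge2$, both impossibility statements, as well as the logarithmic bound of Theorem~\ref{thm:rate}, apply to the halfspace and the projection medians with $\beta=1/2$.
\end{corollary}

Affine equivariant median regression at rate $n^{-1/2}$, as in \citet{chakraborty}, is compatible with this result. It restricts the error distribution, whereas we model only the center.

\section{Heteroscedasticity and conditional skewness}\label{sec:6}
Measures of spread and skewness are invariant under shifts, and this alone prevents them from pooling.

\begin{theorem}\label{thm:shift}
A shift invariant feature that satisfies \ref{a1} and pools is constant. In particular, no spread satisfying \ref{a1} pools.
\end{theorem}

For the hypotheses of \citet{cc}, the failure occurs in the most classical model. Fix $0<r<1$ and one of the three depths. Let $\Delta(r\mid x)$ be the diameter of the $100r\%$ central region of $\mu_x$, that is, of the smallest upper level set of the depth having probability at least $r$. Let $\mathcal G$ be the class of all models whose conditional densities are positive and jointly continuous in $(x,y)$. These densities need not lie in $\cS$.

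\begin{theorem}\label{thm:gauss}
Let $x_0$ be in the support of $P_X$. Suppose that the tests $\phi_n$ satisfy one of the following.
\begin{enumerate}[label=(\roman*)]
\item $\EE\phi_n\to1$ under every model in $\mathcal G$ for which $\Delta(r\mid X)$ is not almost surely constant.
\item $\EE\phi_n\to1$ under every model in $\mathcal G$ for which $\mu_x$ is not centrally symmetric at any $x$ in some neighborhood of $x_0$.
\end{enumerate}
Then for every $\delta>0$ there is a uniformly continuous $m:\cC\to\R^p$ with $\sup|m|\le\delta$ such that $\limsup_n\EE\phi_n=1$ under the model
\[
Y=m(X)+G,\qquad G\sim N(0,I_p)\text{ independent of }X .
\]
\end{theorem}

Thus the permutation test and the bootstrap test of \citet{cc} cannot be both valid and consistent under the continuity assumptions that justify the underlying estimates. No modification of them can be either. This is so even for a covariate that is uniform on $[0,1]$.

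\section{Concluding remarks}\label{sec:7}
The three depth based medians behave alike when they are estimated locally. They differ completely when one models the median and leaves the rest of the conditional distribution unspecified. Within the class considered here, robustness, affine equivariance and a polynomial rate cannot be had together when $p\ge2$.

The negative results extend to responses in a separable Hilbert space. Consider a weakly continuous center defined on the laws that are not supported on a line. By equivariance under reflections, it maps the laws on a finite dimensional subspace into that subspace. If it pools on all such subspaces, it is the spatial median on each by Theorem~\ref{thm:center}. Laws on these subspaces are weakly dense, and the inequality $\EE[|Y-\theta|-|Y-z|]\le0$ passes to weak limits. So the center is the spatial median everywhere.

Some questions remain open. We do not know the exact logarithmic rate for the halfspace and the projection medians, or whether our lower bound for them persists over Lipschitz models. Models with higher order smoothness in the covariate are not treated. Finally, the test in Section~\ref{sec:3} is conservative, and a practical version would need a sharper calibration.

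\section{Proofs and mathematical details}\label{sec:8}
The lemmas stated in this section are proved in Appendix~\ref{app}. Throughout, $V,V_1,V_2,\ldots$ are independent and uniform on $[-1,1]$, and independent of the covariates. A \emph{loop} is a continuous $1$-periodic map $\gamma$ from $\R$ to a Banach space, and its mean is $\bar\gamma=\int_0^1\gamma(u)\,du$.

Theorem~\ref{thm:test} requires two lemmas. The second uses a diagonal construction in the tradition of \citet{devroye}.

\begin{lemma}\label{lem:smooth}
Let $\gamma$ be a loop, and let $S$ be a finite linear combination of the $V_i$ with standard deviation $\sigma>0$. Put $\gamma_S(u)=\EE\gamma(u+S)$. Then both the Lipschitz constant of $\gamma_S$ and $\sup_u\|\gamma_S(u)-\bar\gamma\|$ are at most $2\sup\|\gamma\|/\sigma$. If $\gamma$ is $\beta$-H\"older with constant $C_0$, the Lipschitz constant of $\gamma_S$ is at most $C_0(2/\sigma)^{1-\beta}$.
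\end{lemma}

\begin{lemma}\label{lem:diag}
Let $x_0$ be in the support of $P_X$, and let $B_1$ be an open ball about $x_0$ with $P_X(B_1)<1$. Let $Z$ be a subset of a normed space, let $z_*\in Z$, and let $z\mapsto P_z$ be a family of laws on $\R^p$, indexed by $Z$ and continuous in total variation. For $k\ge1$, let $\Gamma_k:[0,1]\to Z$ be a random continuous path with $\Gamma_k(0)=z_*$ and $\sup_s\|\Gamma_k(s)-z_*\|\le\delta_k$, where the constants $\delta_k$ tend to zero. Suppose that $\EE\phi_n\to1$ under every model of the form
\begin{equation}\label{eq:decoy}
\mu_x=P_{m(x)}\ \text{ for }x\notin B,\qquad \mu_x=\EE P_{\Gamma_k(\chi(x))}\ \text{ for }x\in B .
\end{equation}
Here $k\ge1$, $B\subset B_1$ is an open ball about $x_0$, $m:\cC\to Z$ is continuous and equals $z_*$ on $B$ and outside $B_1$, and $\chi:\cC\to[0,1]$ is Lipschitz, equals $1$ near $x_0$ and vanishes outside $B$.

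Then there is a uniformly continuous $m:\cC\to Z$ with $\sup\|m-z_*\|\le\sup_k\delta_k$ such that $\limsup_n\EE\phi_n=1$ under the model $x\mapsto P_{m(x)}$.
\end{lemma}

The model \eqref{eq:decoy} equals $P_{m(x)}+\EE P_{\Gamma_k(\chi(x))}-P_{z_*}$ at every $x$. This shows its continuity in the two applications below.

\begin{proof}[Proof of Theorem~\ref{thm:knn}]
The class $\mathcal P$ is separable in total variation and $\theta$ is continuous. So the test is unchanged if $Q$ is restricted to a countable dense subset, and it is measurable.

Condition on the covariates, and let $\bar P_{i,k}$ be the conditional mean of $\hat P_{i,k}$. By \eqref{eq:vc} and a union bound, with probability at least $1-\alpha$ we have $\|\hat P_{i,k}-\bar P_{i,k}\|_H<\epsilon_k$ for all $i,k$. Suppose that this event occurs and that $H_0$ holds with value $t$. In case (a), $\bar P_{i,k}\in\mathcal P$ and $\theta(\bar P_{i,k})=t$. In case (b), $\|\bar P_{i,k}-\mu_{X_i}\|_H\le\omega(r_{i,k})$ and $\theta(\mu_{X_i})=t$. In both cases every $T_{i,k}$ contains $t$, and the test accepts.

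Under $H_A$, there are support points $x_1,x_2$ with $\theta(\mu_{x_1})\ne\theta(\mu_{x_2})$. Choose $\eta>0$ such that the two sets $\Theta_l=\{\theta(Q):\|Q-\mu_{x_l}\|_H<4\eta\}$ are at positive distance. Choose $\delta>0$ such that $\|\mu_z-\mu_{x_l}\|_H<\eta$ when $d(z,x_l)<3\delta$, and such that $\omega(2\delta)<\eta$ in case (b). Let $k=\lfloor(\log n)^2\rfloor+1$, so that $\epsilon_k\to0$ and $k/n\to0$.

With probability tending to one, the open ball of radius $\delta$ about each $x_l$ contains at least $k$ covariates. Let $X_{i_l}$ be the first of them. Then $r_{i_l,k}\le2\delta$, and so $\|\bar P_{i_l,k}-\mu_{x_l}\|_H<\eta$. By \eqref{eq:vc}, also $\|\hat P_{i_l,k}-\bar P_{i_l,k}\|_H<\eta$ with probability tending to one. For large $n$, these events give $T_{i_l,k}\subset\Theta_l$ for $l=1,2$, and the test rejects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Theorem~\ref{thm:knn} shows that (a) implies (b), and clearly (b) implies (c). Suppose that (a) fails. Then some level set $A=\theta^{-1}(t)$ contains $f$ and $g$ but not $\lambda f+(1-\lambda)g$. The set $A$ is closed in $\cS$, and it is path connected by \ref{a2}. Take a loop $\gamma$ in $A$ that rests at $f$ and at $g$ for fractions of time close to $\lambda$ and $1-\lambda$, and moves between them along a fixed path. If the fractions are close enough, $\bar\gamma\notin A$. The closed convex hull $\mathcal K$ of the loop is compact in $E$ and lies in some $\cS_M$.

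Fix $k$, and put $\gamma^{(j)}(u)=\EE\gamma(u+(V_1+\cdots+V_j)/k)$, with $\gamma^{(0)}=\gamma$. By Lemma~\ref{lem:smooth}, $\gamma^{(j)}\to\bar\gamma$ as $j\to\infty$. So there is a first $j\ge1$ such that $\gamma^{(j)}(u)\notin A$ for some $u$. This point is the average of $\gamma^{(j-1)}$ over $[u-1/k,u+1/k]$. The corresponding arc of $\gamma^{(j-1)}$ lies in $A\cap\mathcal K$, and its diameter is at most the modulus of continuity of $\gamma$ at $2/k$. Passing to a Riemann sum, we obtain finitely many points of this arc whose average $R_k$ is not in $A$.

By compactness, these arcs converge along a subsequence to a point $f_*\in A$. We relabel this subsequence. By \ref{a2}, the chosen points can be joined to $f_*$ by paths in $A$ whose largest diameter tends to zero as $k\to\infty$. Let $\Gamma_k$ be one of the paths of stage $k$, chosen uniformly at random and started at $f_*$.

Apply Lemma~\ref{lem:diag} with $Z=A$, $P_z=z$ and $z_*=f_*$. Each model \eqref{eq:decoy} is continuous, equals $R_k$ near $x_0$ and equals $f_*$ outside $B_1$. Hence it lies in $H_A$. The lemma shows that any consistent test has $\limsup\EE\phi_n=1$ under some continuous model with values in $A$. So (c) fails.
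\end{proof}

The next lemma is required for Theorem~\ref{thm:rate}.

\begin{lemma}\label{lem:field}
Let $X$ be infinite dimensional and let $\epsilon>0$. There are constants $1\le L_n=O(n^\epsilon)$ and random $L_n$-Lipschitz functions $U_n:\cC\to[-1,1]$, independent of the covariates, such that the total variation distance $\zeta_n$ between the laws of $(X_i,U_n(X_i))_{i\le n}$ and $(X_i,V_i)_{i\le n}$ tends to zero. For a Gaussian covariate, one can take $L_n^2=C\log n/\lambda_{\lceil\log n\rceil}$ for large $n$, with an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\textit{Proof of (a):} Let $\hat P$ be the empirical law of all the responses. The law $\bar P=n^{-1}\sum_i\mu_{X_i}$ lies in $\cS_M$ and has $\theta(\bar P)=t$. From a countable dense subset of $\cS_M$, choose $\hat Q$ minimizing $\|Q-\hat P\|_H$ up to $1/n$. Then $\|\hat Q-\bar P\|_H\le2\|\hat P-\bar P\|_H+1/n$. The claim for $\hat t_n=\theta(\hat Q)$ follows from \ref{a3} and \eqref{eq:vc}.

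\textit{Proof of (b):} In view of Lemma~\ref{lem:field}, it is enough to find $M$ and $c>0$, independent of $n$ and $P_X$, such that
\begin{equation}\label{eq:goal}
\mathcal R_n(cL_n^{-2})\ge(1-\zeta_n)/2 .
\end{equation}

\textit{Step 1: a loop with a bad mean.} Take $f,g\in A=\theta^{-1}(t)$ with $\lambda f+(1-\lambda)g\notin A$. Let $\ell:\R\to[0,1]$ be Lipschitz and $1$-periodic, equal to $1$ and to $0$ for fractions of time close to $\lambda$ and $1-\lambda$. Put
\[
\gamma_0(u)=c_t\big(\ell(u)f+(1-\ell(u))g\big).
\]
The map $c_t$ fixes $f$ and $g$ and is bounded on the segment between them. So we can fix $\ell$ with $\bar\gamma_0\notin A$. By \ref{a1}, the $\|\cdot\|_w$-distance $D$ from $\bar\gamma_0$ to $A$ is positive. By \ref{a4}, $\gamma_0$ is $\beta$-H\"older for $\|\cdot\|_w$, with constant $C_0$ say, and takes values in $\cS_{M-1}$ for some $M$. Let $C_1$ be the constant in \ref{a4} for this $M$.

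\textit{Step 2: averaging and standardizing.} A constant $K\ge\max(1,C_0)$, depending only on $C_0$, $C_1$ and $\beta$, is specified in Step 4. For $T\ge1$ and $\eta>0$ with $4C_1\eta T\le1$ and $\eta\sqrt{2T}\le1$, put
\[
a=\frac{K^{-1/\beta}}{L_n}\le1,\qquad\delta=\eta a^2,\qquad J=\lceil T/a^2\rceil,\qquad h_j=a^{1/\beta}j^{(1-\beta)/(2\beta)} .
\]
Define loops in $E$ recursively by
\[
g_j(u)=\EE\gamma_{j-1}(u+h_jV),\qquad\gamma_j=c_t\circ g_j,\qquad e_j=\gamma_j-g_j .
\]
Every $\gamma_j$ takes values in $A$. With $S_{i,j}=\sum_{l=i}^jh_lV_l$, we have
\begin{equation}\label{eq:duhamel}
g_j(u)=\EE\gamma_0(u+S_{1,j})+\sum_{i=1}^{j-1}\EE e_i(u+S_{i+1,j}).
\end{equation}
At least half of the indices $l\in[i,j]$ satisfy $l\ge j/2$. So the standard deviation of $S_{i,j}$ satisfies
\begin{equation}\label{eq:sigma}
\sigma_{i,j}\ge b_0\,h_j\sqrt{j-i+1},
\end{equation}
where $b_0>0$ depends only on $\beta$.

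Suppose that some estimate has $\PP[|\hat t_n-\theta(\mu_X)|>\delta]<(1-\zeta_n)/2$ under every model in $\cH(M,\beta)$. We show by induction that, for $1\le j\le J$ and all real $u,s,s'$,
\begin{gather}
\gamma_{j-1}(u)\in\cS_M,\qquad\|\gamma_{j-1}(u+h_js)-\gamma_{j-1}(u+h_js')\|_w\le Ka^\beta|s-s'|^\beta,\label{eq:ind1}\\
|\theta(g_j(u))-t|\le2\delta .\label{eq:ind2}
\end{gather}
Since $h_1^\beta=a\le a^\beta$, \eqref{eq:ind1} holds for $j=1$.

\textit{Step 3: \eqref{eq:ind1} implies \eqref{eq:ind2}.} Fix $u$. Since $K(aL_n)^\beta=1$, every realization of the random model $x\mapsto\gamma_{j-1}(u+h_jU_n(x))$ lies in $\cH(M,\beta)$, with common value $t$. After averaging over $U_n$, the event $|\hat t_n-t|\le\delta$ therefore has probability greater than $(1+\zeta_n)/2$.

Replacing each $U_n(X_i)$ by $V_i$ changes the law of the sample by at most $\zeta_n$ in total variation. The result is a sample from the model $\mu_x\equiv g_j(u)$, under which the same event thus has probability greater than $(1-\zeta_n)/2$. But this constant model also lies in $\cH(M,\beta)$. So under it the event $|\hat t_n-\theta(g_j(u))|\le\delta$ has probability greater than $(1+\zeta_n)/2$. The two events intersect, which gives \eqref{eq:ind2}.

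\textit{Step 4: the induction step.} Suppose \eqref{eq:ind1} and \eqref{eq:ind2} hold for $1,\ldots,j$, where $j\le J$. By \ref{a4}, $\|e_i(u)\|_w\le2C_1\delta$ for $i\le j$. Averaging preserves every $\cS_{M'}$, so \ref{a4} also gives
\[
[\gamma_j(u)]\le M-1+2C_1j\delta\le M-1+4C_1\eta T\le M .
\]
By \eqref{eq:duhamel}, \eqref{eq:sigma} and Lemma~\ref{lem:smooth}, the Lipschitz constant of $g_j$ for $\|\cdot\|_w$ is at most
\[
C_0\Big(\frac{2}{b_0h_j\sqrt j}\Big)^{1-\beta}+\sum_{i=1}^{j-1}\frac{4C_1\delta}{b_0h_j\sqrt{j-i}}
\le\frac{C_2\,(a+\delta\sqrt J)}{h_j}\le\frac{2C_2a}{h_j}.
\]
Here $C_2$ depends only on $C_0$, $C_1$ and $\beta$. We used $h_j^\beta j^{(\beta-1)/2}=a$ and $\delta\sqrt J\le\eta\sqrt{2T}\,a\le a$. Since $h_{j+1}\le2^{1/(2\beta)}h_j$, the first inequality in \ref{a4} yields \eqref{eq:ind1} for $j+1$ with
\[
K=\max\{1,\ C_0,\ \sqrt2\,C_1(2C_2)^\beta\}.
\]

\textit{Step 5: the contradiction.} We have $h_J\sqrt J=(a^2J)^{1/(2\beta)}\ge T^{1/(2\beta)}$. So \eqref{eq:duhamel}, \eqref{eq:sigma} and Lemma~\ref{lem:smooth} give
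\[
\|\gamma_J(0)-\bar\gamma_0\|_w\le\frac{2M}{\sigma_{1,J}}+2C_1J\delta\le\frac{2M}{b_0T^{1/(2\beta)}}+4C_1\eta T .
\]
Fix $T$ large, and then $\eta$ small, so that the right side is less than $D$. These choices do not depend on $n$ or $P_X$. As $\gamma_J(0)\in A$, we have a contradiction. Hence \eqref{eq:goal} holds with $c=\eta K^{-2/\beta}$.
\end{proof}

The next proof combines a one-step estimate with a Hermite expansion. Such expansions of Lipschitz maps under Gaussian measures are used by \citet{adcock} and \citet{liu}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $H_\nu$ be the orthonormal Hermite polynomials in the standardized principal component scores of $X$, and put $\Lambda(\nu)=\sum_j\nu_j/\lambda_j$. A $1$-Lipschitz function with Hermite coefficients $a_\nu$ satisfies
\begin{equation}\label{eq:herm}
\sum_\nu\Lambda(\nu)a_\nu^2\le1 .
\end{equation}
Indeed, its conditional expectation given the first $q$ principal components is a $1$-Lipschitz function of these components. The mean squared gradient of that function is the part of the sum with $\nu$ supported in $\{1,\ldots,q\}$.

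For every $s>0$, the number $N(R)$ of indices with $\Lambda(\nu)\le R$ satisfies
\[
N(R)\le e^{sR}\prod_j(1-e^{-s/\lambda_j})^{-1}\le\exp(sR+Cs^{-1/\kappa}).
\]
Take $s=R^{-\kappa/(1+\kappa)}$ and $R=c(\log n)^{1+\kappa}$ with $c$ small. Then $N(R)\le\sqrt n$.

The function $\Phi(x,y)=\mu_x(y)/w(y)$ is bounded by $M$, $1$-Lipschitz in $x$ and $CM$-Lipschitz in $y$. Let $k=\lceil R\rceil$, and divide $[-k,k]^p$ into cubes of side $1/k$. Let $\iota_l$ be their indicators, normalized in $L_2(w)$. The coefficient of $\Phi$ on $H_\nu\otimes\iota_l$ in $L_2(P_X\otimes w)$ is $\EE[H_\nu(X)\iota_l(Y)]$, and $\EE[H_\nu(X)^2\iota_l(Y)^2]\le M$.

Estimate the coefficients with $\Lambda(\nu)\le R$ by averages over the first half of the sample, and call the resulting series $\hat\Phi$. Applying \eqref{eq:herm} for each $y$, and using $b\ge p+1$, we get
\[
\EE\|\hat\Phi-\Phi\|_{L_2(P_X\otimes w)}^2\le C\Big(\frac1R+\frac1k+\frac{N(R)k^{2p}}{n}\Big)\le\frac{C'}{R}.
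\]
From a countable subset of $\cS_M$ that is dense in $L_2(1/w)$, choose $\hat f_x$ minimizing $\int(f-w\hat\Phi(x,\cdot))^2/w$ up to $1/n$. The triangle inequality gives $\EE\iint(\hat f_x-\mu_x)^2w^{-1}\,dy\,dP_X\le C/R$.

Let $\hat t_n$ be the average of $\theta(\hat f_{X_i})+\psi_{\hat f_{X_i}}(Y_i)$ over the second half of the sample. Given the first half, its variance is $O(1/n)$. By \ref{a5}, its conditional bias has expected size $O(1/R)$. This proves the upper bound. The last assertion follows from Theorem~\ref{thm:rate}.
\end{proof}

The following lemma is required for Theorem~\ref{thm:center}.

\begin{lemma}\label{lem:moment}
Let $\theta$ be a center that satisfies \ref{a1} and pools, and let $A=\theta^{-1}(0)$. Then
\[
\mathcal V=\Big\{\varphi\in L_\infty(\R^p):\int\varphi f=0\text{ for all }f\in A\Big\}
\]
has dimension $p$, and $A=\{f\in\cS:\int\varphi f=0\text{ for all }\varphi\in\mathcal V\}$.
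\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
The spatial median pools because its defining equation is linear in the law. Conversely, let $\theta$ pool, and take $A$ and $\mathcal V$ from Lemma~\ref{lem:moment}. By equivariance, $A$ and hence $\mathcal V$ are invariant under orthogonal maps and dilations.

Let $O$ be an orthogonal map with no nonzero fixed vector. Every $O$-invariant $f\in\cS$ lies in $A$. If $h\in C_c^\infty(\R^p)$ is $O$-invariant, this applies to the normalizations of $w$ and of $w+\epsilon h$ for small $\epsilon$. So $\int\varphi h=0$ for all $\varphi\in\mathcal V$.

We use this with $h(y)=\chi(|y|)H(y)$, where $\chi\in C_c^\infty(0,\infty)$. For $H=1$, take $O=-I$. For $p\ge2$ and $H(y)=\operatorname{Re}(y_1+\mathrm iy_2)^l$ with $l\ge2$, let $O$ rotate the first two coordinates by $2\pi/l$ and change the sign of the others. The spherical harmonics of degree $l$ form an irreducible representation of the orthogonal group, so they are spanned by the orthogonal images of this $H$. Hence, on almost every sphere about the origin, $\varphi$ is orthogonal to all harmonics of degree other than one. Thus every $\varphi\in\mathcal V$ has the form
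\[
\varphi(y)=\xi(|y|)^ty/|y|
\]
with a bounded $\R^p$-valued $\xi$. For $p=1$, the choice $H=1$ already gives this form.

Orthogonal matrices span all matrices, so each function $\xi_i(|y|)y_j/|y|$ also lies in $\mathcal V$. Since $\dim\mathcal V=p$, all the functions $\xi_i$ that arise are multiples of a single nonzero bounded function $\xi_0$. Dilation invariance gives, for each $s>0$, a number $\varrho(s)$ with $\xi_0(s\,\cdot)=\varrho(s)\xi_0$ almost everywhere. Comparing essential suprema gives $|\varrho(s)|=1$, and then $\varrho(s)=\varrho(\sqrt s)^2=1$. So $\xi_0$ is constant almost everywhere, and $\theta(f)=0$ if and only if $\int(y/|y|)f(y)\,dy=0$. By shift equivariance, $\theta$ is the spatial median.

It remains to show that the spatial median is not affine equivariant on $\cS$ when $p\ge2$. It is weakly continuous at every law not supported on a line \citep{kemperman}. So affine equivariance on $\cS$ would extend to the uniform laws on the vertices of triangles. For an equilateral triangle, the spatial median is the centroid. For a triangle with an angle above $2\pi/3$, it is a vertex. This is a contradiction.
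\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Let $P_j\in\cS$ converge weakly to the point mass at $0$. Given $Q\in\cS$, take finitely supported laws $Q_j$ converging weakly to $Q$. The convolution $P_j*Q_j$ is a finite mixture of shifts of $P_j$, so $\theta(P_j*Q_j)=\theta(P_j)$. It converges weakly to $Q$. Hence $\theta(Q)=\lim_j\theta(P_j)$, which does not depend on $Q$. A spread is not constant, so it does not pool.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Apply Lemma~\ref{lem:diag} with $Z=\R^p$, $z_*=0$, $P_z=N(z,I_p)$ and $\Gamma_k(s)=sW_k$, where $|W_k|\le\delta/k$. The models \eqref{eq:decoy} lie in $\mathcal G$. Their conditional law is that of $G$ outside $B_1$, and that of $G+W_k$ near $x_0$, with $W_k$ independent of $G$. We only have to choose $W_k$ so that these models are alternatives.

In case (i), let $W_k$ be uniform on the sphere of radius $\delta/k$. For a spherically symmetric law with a positive density, the halfspace, the projection and the spatial depths at $y$ are
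\[
1-F(u,|y|),\qquad\{1+|y|/\mad(u)\}^{-1},\qquad1-g'(|y|).
\]
Here $u$ is any unit vector, and $g(s)=\EE[|su-Y|-|Y|]$ is even and strictly convex. Each depth is continuous and strictly decreasing in $|y|$. So the central region is the centered ball of probability $r$. A noncentral chi-square variable is strictly stochastically larger than a central one, so this ball is strictly larger for $G+W_k$ than for $G$.

In case (ii), let $W_k$ equal $(\delta/k,0,\ldots,0)$ with probability $1/3$ and $0$ otherwise. The first coordinate of $G+W_k$ has a nonzero third central moment, so its law is not symmetric about any point.
\end{proof}

\appendix
\section{Additional mathematical details}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The density $k$ of $S$ is symmetric, log-concave and compactly supported. A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$ \citep[Lemma 5.5]{lv}. By unimodality, the signed measure $dk$ satisfies $\int|dk|=2k(0)\le2/\sigma$. Integration by parts gives $\int|s|\,|dk(s)|=1$. So H\"older's inequality gives $\int|s|^\beta|dk(s)|\le(2/\sigma)^{1-\beta}$. Both Lipschitz bounds now follow from
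\[
\gamma_S'(u)=\int\gamma(u-s)\,dk(s)=\int\{\gamma(u-s)-\gamma(u)\}\,dk(s).
\]
The remaining bound follows because $\gamma_S$ is $1$-periodic with mean $\bar\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
We construct open balls $B_k$ shrinking to $x_0$, increasing integers $n_k$, and uniformly continuous maps $m_k:\cC\to Z$ that equal $z_*$ on $B_{k+1}$ and outside $B_1$. Start with $m_0\equiv z_*$.

Given $m_{k-1}$ and $B_k$, form the model \eqref{eq:decoy} with $m=m_{k-1}$, $B=B_k$ and some admissible $\chi$. Choose $n_k$, larger than its predecessor, such that $\EE\phi_{n_k}\ge1-1/k$ under this model.

The measure $P_X$ is nonatomic and inner regular. So there are finitely many disjoint compact sets $K_i$, not containing $x_0$, with
\[
P_X(K_i)\le\frac1{kn_k^2},\qquad P_X\Big(\bigcup_iK_i\Big)\ge1-\frac1{kn_k}.
\]
Take Lipschitz functions $\chi_i:\cC\to[0,1]$, equal to $1$ on $K_i$, whose supports are at positive distance from each other and from $x_0$. For independent copies $\Gamma^i$ of $\Gamma_k$, put
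\[
m_k(x)=m_{k-1}(x)+\sum_i\{\Gamma^i(\chi(x)\chi_i(x))-z_*\}.
\]
At each $x$, at most one of $m_{k-1}(x)-z_*$ and the summands is nonzero. So $m_k$ takes values in $Z$. It is uniformly continuous.

With probability at least $1-2/k$, the points $X_1,\ldots,X_{n_k}$ fall in distinct sets $K_i$. On this event, after averaging over the paths, the responses have the same conditional law under $x\mapsto P_{m_k(x)}$ as under \eqref{eq:decoy}. So some realization of the paths gives $\EE\phi_{n_k}\ge1-3/k$ under $x\mapsto P_{m_k(x)}$. Fix that realization. Choose $B_{k+1}$ with at most half the radius of $B_k$, disjoint from the supports of the $\chi_i$, and with $n_kP_X(B_{k+1})\le1/k$.

For $j>k$, we have $m_j=m_k$ outside $B_{k+1}$ and $\sup\|m_j-m_k\|\le\sup_{l>k}\delta_l$. At each point the sequence is eventually constant. So $m_k$ converges uniformly to a uniformly continuous $m:\cC\to Z$ satisfying the stated bound. Since $m=m_k$ outside $B_{k+1}$, we have $\EE\phi_{n_k}\ge1-4/k$ under $x\mapsto P_{m(x)}$ for every $k$.
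\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Take a homogeneous Poisson process in $\R^q$ with one point on average in the unit ball. Let $D(z)$ be the distance from $z$ to its nearest point. Then $\PP[D(z)>s]=e^{-s^q}$, so $U(z)=2e^{-D(z)^q}-1$ is uniform on $[-1,1]$. Since $qs^{q-1}e^{-s^q}\le q$, the function $U$ is $2q$-Lipschitz.

If $z_1,\ldots,z_n$ are more than $2R$ apart, the variables $\min(D(z_i),R)$ are independent. The law of $(U(z_i))_{i\le n}$ is then within $2ne^{-R^q}$ of that of $(V_i)_{i\le n}$. For a Lipschitz map $\pi:\cC\to\R^q$ and $r>0$, put $U_n(x)=U(\pi(x)/r)$. Its Lipschitz constant is at most $2q\operatorname{Lip}(\pi)/r$, and
\[
\zeta_n\le n^2\,\PP[\,|\pi(X_1)-\pi(X_2)|\le2Rr\,]+2ne^{-R^q}.
\]

For an infinite dimensional covariate, fix $q>2/\epsilon$ and a map $\pi$ as in the definition. Take $r=n^{-\epsilon}$ and $R^q=2\log n$. Then $\zeta_n=O(n^{2-q\epsilon}\log n+n^{-1})\to0$.

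For a Gaussian covariate, let $q=\lceil\log n\rceil$, and let $\pi$ give the first $q$ standardized principal component scores. Then $\operatorname{Lip}(\pi)=\lambda_q^{-1/2}$, and $|\pi(X_1)-\pi(X_2)|^2/2$ has the $\chi_q^2$ distribution. Take $R=2$ and $r^2=e^{-7}q/8$. The Chernoff bound $\PP[\chi_q^2\le sq]\le(es)^{q/2}$ with $s=e^{-7}$ gives $\zeta_n\le n^2e^{-3q}+2ne^{-2^q}\to0$. The squared Lipschitz constant is at most $32e^7q/\lambda_q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $E_0=\{h\in E:\int h=0\}$, and let $\tau_v$ denote the shift by $v$. For $f\in A$, put
\[
N_f=\{h\in E_0:f\pm\epsilon h\in A\text{ for some }\epsilon>0\}.
\]
This is a linear space because $A$ is convex.

\textit{Step 1: $N_f$ has codimension at most $p$ in $E_0$.} On a small sphere in any $(p+1)$-dimensional subspace of $E_0$, the Borsuk--Ulam theorem gives $h$ with $\theta(f+h)=\theta(f-h)$. By pooling, this common value is $\theta(f)=0$. So $N_f$ meets every such subspace nontrivially.

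\textit{Step 2: the codimension is exactly $p$.} Let $W$ be a complement of $N_f$ in $E_0$, with closed unit ball $W_1$, and let $\Pi:E_0\to W$ be the projection along $N_f$. For small $\epsilon$, the set
\[
\mathcal D=\{h\in E_0:\|h\|_E\le\epsilon,\ f\pm h\in A\}
\]
is closed, convex and symmetric, and its multiples cover $N_f$. As $W_1$ is compact, $\mathcal D+W_1$ is closed, convex, symmetric and absorbing in $E_0$. By Baire's theorem, it contains a ball about $0$. Hence $\Pi$ is bounded, and $f+h\in A$ for all sufficiently small $h\in N_f$.

Shifts act continuously on $E$ (see the proof of Proposition~\ref{prop}), so $\Pi\tau_{-v}|_W$ tends to the identity as $v\to0$. For small $v$, the equation
\[
\Pi\{\tau_{-v}(f+z)-f\}=0
\]
therefore has a unique solution $z(v)\in W$, which is continuous in $v$ with $z(0)=0$. For small $v$ we then have $\tau_{-v}(f+z(v))\in A$, that is, $\theta(f+z(v))=v$. So $z$ maps a ball of $\R^p$ continuously and injectively into $W$. By the Borsuk--Ulam theorem, $\dim W\ge p$.

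\textit{Step 3: $A$ is flat.} For $f,g\in A$, the space $N_{(f+g)/2}$ contains $N_f$, $N_g$ and $g-f$. All the codimensions are $p$, so $N_f=N_g=N$, say, and $A\subset f+N$. By Step 2, $A$ is relatively open in the convex set $\cS\cap(f+N)$. It is also relatively closed, so the two sets are equal.

Fix $f\in A$, and define $L:E\to W$ by $Lh=\Pi(h-f\int h)$. Then $L$ is continuous and is the identity on $W$. Moreover, $A=\cS\cap\ker L$, and $A$ spans $\ker L$.

\textit{Step 4: $L$ is bounded for the $L_1$ norm.} Suppose there are $h_j\ge0$ in $E$ with $\int h_j\to0$ such that $z_j=Lh_j$ has norm one. We may assume $z_j\to z$. For a small fixed $\epsilon>0$, the densities
\[
\frac{f-\epsilon z_j+\epsilon h_j}{1+\epsilon\int h_j}
\]
lie in $\cS\cap\ker L=A$. They converge in $L_1$ to $f-\epsilon z\in\cS\setminus A$, which contradicts \ref{a1}. So $\|Lh\|_E\le C\int h$ for $h\ge0$.

For any symbol $h$, the function $g=(h^2+\eta^2w^2)^{1/2}$ is a symbol, and $g$ and $g+h$ are nonnegative. Letting $\eta\to0$ gives $\|Lh\|_E\le3C\int|h|$. Symbols are dense in both $E$ and $L_1$. So the $p$ coordinates of $L$ are integrals against bounded functions, which are linearly independent. As $A$ spans $\ker L$, these functions span $\mathcal V$. The lemma follows.
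\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
\textit{Proof of (a):} Nonsingular affine maps act on $E$ with locally bounded operator norms. The action is continuous on symbols by the mean value theorem, and hence jointly continuous on $E$. Let $c_tf$ be the law of $Y+t-\theta(f)$ for a center, and of $tY/\theta(f)$ for a spread, where $Y$ has law $f$. This is a continuous retraction of the convex set $\cS$ onto $\theta^{-1}(t)$, which gives \ref{a2}.

Let $T$ be the action on densities of $y\mapsto sy+v$, where $\delta=|v|+|\log s|$ stays bounded. Then $\langle sy+v\rangle/\langle y\rangle$ lies between $e^{-C\delta}$ and $e^{C\delta}$. Together with $|\nabla f(y)|\le C[f]\langle y\rangle^{-b-1}$, this gives
\[
\|Th\|_w\le C\|h\|_w,\qquad[Tf]\le e^{C\delta}[f],\qquad\|Tf-f\|_w\le C\delta[f].
\]
By \ref{a3}, $\theta$ is bounded and $\beta$-H\"older for $\|\cdot\|_w$ on $\cS_M$. For a spread bounded away from zero, so is $\log\theta$. The three inequalities in \ref{a4} follow.

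\textit{Proof of (b):} For $p=1$, all three are the ordinary median, and the claim follows from $f\ge w/M$. Let $p\ge2$. Once uniqueness is known, equivariance is clear. Fix $P\in\cS_M$. All constants below depend only on $M$ and $w$. By (a), it suffices to show that $\theta(P)$ is unique and bounded, and that
\begin{equation}\label{eq:stab}
|\theta(Q)-\theta(P)|\le C\|Q-P\|_H^\beta\qquad\text{for }Q\in\cS\text{ with }\|Q-P\|_H\le\epsilon_0 .
\end{equation}

The spatial median minimizes the convex function $\int(|y-t|-|y|)\,dP(y)$. Its gradient $\int(t-y)/|t-y|\,dP(y)$ points outward on a large sphere, as $\cS_M$ is tight. Its Hessian is at least $cI$ on bounded sets, as the density is at least $w/M$. The vector $y/|y|$ is a constant multiple of $\int\operatorname{sign}(u^ty)\,u\,du$, the integral being over the unit sphere. So the gradients for $P$ and $Q$ differ by at most $C\|Q-P\|_H$. Hence the gradient for $Q$ points outward on a sphere of radius $C'\|Q-P\|_H$ about $\theta(P)$. This proves \eqref{eq:stab} with $\beta=1$.

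Write either function in \eqref{eq:out} as $\Omega_P(y)=\max_u\varphi(u,u^ty)$. If $R_\eta$ is the rotation by $\eta$ in a plane containing $u$, then
\[
F(R_\eta u,s)=\int_{u^ty\le0}f(R_\eta(y+su))\,dy .
\]
For bounded $s$, this function has bounded continuous derivatives of order up to two in $(\eta,s)$, and $\partial_sF\ge c$. The functions $\med$ and $\mad$ are bounded, and $\mad$ is bounded away from zero. They solve
\[
F(u,\med)=\tfrac12,\qquad F(u,\med+\mad)-F(u,\med-\mad)=\tfrac12 .
\]
By the implicit function theorem, they have bounded derivatives of order up to two along great circles. The same equations show that they change by at most $C\|Q-P\|_H$ when $P$ is replaced by $Q$ as in \eqref{eq:stab}.

For the halfspace median, $\Omega_P(0)\le1-c$, while $\Omega_P(y)\to1$ as $|y|\to\infty$, uniformly over $\cS_M$. For the projection median, $\Omega_Q(0)\le C$ and $\Omega_Q(y)\ge c|y|-C$. So, for small $\epsilon_0$, all minimizers of $\Omega_P$ and $\Omega_Q$ lie in a fixed centered ball $B$. On $B$, we have $\partial_s\varphi\ge c$ and $|\Omega_Q-\Omega_P|\le C\|Q-P\|_H$.

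Let $m$ minimize $\Omega_P$, and let $y=m+se\in B$ with $s>0$ and $|e|=1$. Some $u$ attaining the maximum at $m$ has $u^te\ge0$. Otherwise, by compactness of the sphere, a small step from $m$ in the direction $e$ would decrease $\Omega_P$. For $0<\eta\le1$, rotate this $u$ towards $e$ by the angle $\eta$, stopping if $e$ is reached. The result $u'$ has $u'^te\ge\sin\eta\ge\eta/2$. Since $u$ is a maximizer, $\varphi(u',u'^tm)\ge\Omega_P(m)-C\eta^2$. Hence
\[
\Omega_P(y)\ge\varphi(u',u'^ty)\ge\Omega_P(m)-C\eta^2+cs\eta/2 .
\]
Taking $\eta$ to be a small multiple of $s$ gives $\Omega_P(y)\ge\Omega_P(m)+c'|y-m|^2$. So $m$ is unique, and
\[
c'|\theta(Q)-m|^2\le2\sup_B|\Omega_Q-\Omega_P|\le C\|Q-P\|_H .
\]
This is \eqref{eq:stab} with $\beta=1/2$.
\end{proof}

\begin{proof}[Verification of the examples in Section~\ref{sec:4}]
Both features solve $\Psi(t,f)=1/2$, where $\Psi(t,f)$ is $\PP[Y+Y'\le2t]$ or $\PP[|Y-Y'|\le t]$. On $\cS_M$ the solutions are bounded, and the second is bounded away from zero. On the relevant range, $\partial_t\Psi$ is bounded away from zero, Lipschitz in $t$, and Lipschitz in $f$ for the $L_1$ norm. Also $|\Psi(t,g)-\Psi(t,f)|\le4\|g-f\|_H$. This gives \ref{a1} and \ref{a3} with $\beta=1$, and \ref{a4} follows from Proposition~\ref{prop}.

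Since $\Psi$ is quadratic in $f$, we have $\Psi(t,g)-\Psi(t,f)=\int\xi_{t,f}(g-f)+O(\|g-f\|_{L_1}^2)$ with $|\xi_{t,f}|\le2$. Expanding $\Psi(\theta(g),g)=\Psi(\theta(f),f)$ about $t=\theta(f)$ gives
\[
\theta(g)-\theta(f)=-\frac{\int\xi_{\theta(f),f}\,(g-f)}{\partial_t\Psi(\theta(f),f)}+O(\|g-f\|_{L_1}^2).
\]
So \ref{a5} holds by the Cauchy--Schwarz inequality.

The second feature does not pool, by Theorem~\ref{thm:shift}. The first differs from the median at the exponential law, where both are weakly continuous. So it differs from the median on $\cS$, and it does not pool, by Theorem~\ref{thm:center}.
\end{proof}

\end{document}
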